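\documentclass[11pt]{article}
\usepackage{amsthm, amsmath, amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{clm}{Claim}
\newtheorem*{theorem*}{Theorem}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\score}{sc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Es}{E_{\mathrm{s}}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\SAT}{\mathrm{2SAT}}
\newcommand{\QSAT}{\mathrm{2QSAT}}

\begin{document}
\title{Quantum 2SAT is robustly satisfiable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Does quantum 2SAT remain easy when its clauses can only be satisfied approximately? Arad, Bouland, Grier, Santha, Sundaram and Zhang (MFCS '16), working in the trial and error model, asked whether it can be solved from clauses that are known to inverse polynomial precision. We show that it can. If every clause of a satisfiable instance is given to precision $\epsilon$, a randomized algorithm running in time polynomial in the input size and $1/\epsilon$ finds a state of energy $O(\epsilon^c)$ per clause, for an absolute constant $c>0$. We then drop the assumption that a satisfiable instance is nearby. For any $2$-local qubit Hamiltonian with terms between $0$ and $\I$ and ground energy at most $\epsilon$ per term, the same algorithm finds a product of one- and two-qubit states of energy $\exp(-\Omega(\sqrt{\log(1/\epsilon)}))$ per term. Neither bound depends on the number of qubits or on the interaction graph. The second rate is optimal for such states, up to the constant in the exponent. As an application, hidden quantum 2SAT instances that have no repetitions and are not star-like can be solved in randomized polynomial time after learning them to inverse polynomial precision.
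\end{abstract}

\section{Introduction}
Quantum 2SAT ($\QSAT$) asks whether a family of two-qubit projectors has a common null vector. Bravyi \cite{Bra06} gave a polynomial time algorithm for it, and a linear number of arithmetic operations is now known to suffice \cite{ASSZ18,BG16}. The solutions are also well understood: a satisfiable instance is satisfied by a tensor product of one- and two-qubit states \cite{CCD11,ASSZ18}. We call such states \emph{simple}. These results rest on exact algebra. They compute ranks, and they push assignments along paths on which an error can grow exponentially. A Hamiltonian that comes from an experiment is never known exactly, and an arbitrarily small perturbation can make a satisfiable instance unsatisfiable. This leads to the question studied here:
\begin{center}\emph{Can one efficiently find an almost satisfying state of an almost satisfiable $\QSAT$ instance?}\end{center}

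Arad, Bouland, Grier, Santha, Sundaram and Zhang \cite{ABG16} ran into this question in the trial and error model. There the instance is hidden, and an oracle answers a proposed state with the index of the most violated projector. They showed how to learn the projectors of a large class of hidden instances. They could not go on to solve these instances at any realistic precision, because the known algorithms appear to need exponentially accurate clauses. They singled out the solvability of $\QSAT$ from clauses of inverse polynomial precision as a fundamental open question.

Our question contains theirs, and it has two separate difficulties. One is algorithmic: a simple state of small energy must be found when one exists. The other is structural. Estimating the ground energy of a $2$-local qubit Hamiltonian is $\mathrm{QMA}$-complete \cite{KKR06}, and an entangled state might have energy close to zero while no simple state does. We resolve both.

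\subparagraph*{Relation to prior work.}
For classical $\SAT$ the question was answered by Zwick \cite{Zwi98}. If all but an $\epsilon$ fraction of the clauses can be satisfied, his algorithm violates an $O(\epsilon^{1/3})$ fraction. Charikar, Makarychev and Makarychev \cite{CMM09} improved this to $O(\sqrt\epsilon)$. An algorithm whose loss tends to zero with $\epsilon$, uniformly in the size of the instance, is called \emph{robust}. Barto and Kozik \cite{BK16} gave robust algorithms for all constraint languages of bounded width, and polynomial loss is known for several subclasses \cite{DKK19,BCG26}. These results concern a fixed finite domain. They do not cover entangled states, nor product states, whose constraints are M\"obius maps of unbounded distortion on the Bloch sphere.

In the quantum setting, de Beaudrap, Ohliger, Osborne and Eisert \cite{BOOE10} proposed the ground space of a nearby frustration-free Hamiltonian as a variational ansatz. This requires knowing that Hamiltonian, and it comes with no approximation guarantee. Hecker \cite{Hec27} analyzed one family of interactions near a frustration-free limit. He found a polynomial time regime, as well as a $\mathrm{QMA}$-complete regime in which the promise gap is smaller than the perturbation. Faisal, Natarajan and Poremba \cite{FNP26} proved a robustness theorem for a different property, commutativity. The product state approximations of Brand\~ao and Harrow \cite{BH16} have an error governed by the interaction graph, and those of Parekh and Thompson \cite{PT22} achieve a constant fraction of the largest eigenvalue. Neither loss tends to zero with the ground energy. To our knowledge, no robust algorithm for $\QSAT$ was known with any loss function.

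\subparagraph*{Our Results.}
We consider weighted averages of two-qubit terms $0\le h_e\le\I$, so all energies are per clause. Our first result answers the question of \cite{ABG16}.

\begin{theorem*}[Informal statement]
There is a constant $c>0$ such that a simple state of energy $O(\epsilon^c)$ can be found in randomized time polynomial in the input size and $1/\epsilon$, whenever (a) some simple state has energy at most $\epsilon$, or (b) the instance is satisfiable and each clause is given to precision $\epsilon$.
\end{theorem*}

Thus inverse polynomial precision is enough for an inverse polynomial promise gap, and constant precision is enough for a small constant energy per clause. The algorithm, in Section~\ref{sec:noisy}, rounds a semidefinite program. Its rounding rule views the Bloch sphere as the boundary of hyperbolic space, on which every entangled rank-one clause acts as an isometry. Section~\ref{sec:hidden} applies it to hidden instances.

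Our second result assumes nothing about the low energy state. Let $f(\epsilon)$ be the supremum, over instances of all sizes with ground energy at most $\epsilon$, of the least energy of a simple state.

\begin{theorem*}[Informal statement]
As $\epsilon\to0$,
\[ f(\epsilon)=\exp\big(-\Theta(\sqrt{\log(1/\epsilon)})\big). \]
Moreover, if the ground energy is at most $\delta^{C\log(1/\delta)}$, where $\delta\le1/2$ and $C$ is an absolute constant, then a simple state of energy at most $\delta$ can be found in randomized time polynomial in the input size and $1/\delta$.
\end{theorem*}

This is a quantum version of Zwick's theorem. It implies that, unless $\mathrm{QMA}=\mathrm{BPP}$, a quantum PCP made of such terms cannot have arbitrarily small completeness error at a fixed soundness. It also shows that entanglement helps superpolynomially near zero energy, although simple states are optimal at zero energy.

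The upper and lower bounds on $f$ have a common source. Combining two adjacent clauses on an entangled state multiplies their error, so following a path of $L$ clauses by repeated halving multiplies it $\log L$ times. Section~\ref{sec:chain} gives a chain on which this loss really occurs. Section~\ref{sec:robust} shows that paths of length $\poly(1/\delta)$ are all that one ever has to follow.

\section{Notations and Preliminaries}
\subparagraph*{Instances.}
An \emph{instance} on $n$ qubits is an operator $H=\sum_{e=1}^m w_eh_e$ with $w_e\ge0$ and $\sum_e w_e\le1$, where each $0\le h_e\le\I$ acts on two qubits, possibly trivially. Several terms may share a pair. A \emph{product state} is a tensor product of pure one-qubit states, and a \emph{simple state} may also have pure two-qubit factors. We write $E_0(H)$ for the ground energy and $\Es(H)$ for the least energy of a simple state. Matrix norms are Frobenius norms unless stated otherwise. Constants in $O(\cdot)$ and $\poly(\cdot)$ are absolute. As usual, we ignore the exponentially small numerical errors made in solving semidefinite programs and sampling Gaussians.

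\subparagraph*{The Bloch sphere.}
Let $\Sph$ be the set of unit vectors of $\mathbb C^2$ up to phase. Put $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ and $[x,y]=x^TJy$. The metric $d(x,y)=|[x,y]|$ is half the Euclidean distance between Bloch vectors, and a ball of radius $t\le1$ has normalized area $t^2$. Invertible matrices act on $\Sph$ as \emph{M\"obius maps}. They preserve the cross ratio
\begin{equation}\label{eq:cross}
\frac{d(x,x')\,d(z,z')}{d(x,z)\,d(x',z')}.
\end{equation}

\subparagraph*{Forms.}
A \emph{form} on the qubits $(i,j)$ is a bilinear function $\phi(x,y)=x^T\Phi y$, also regarded as a linear functional on $\mathbb C^2\otimes\mathbb C^2$. Its transpose is the same constraint written on $(j,i)$. It is a \emph{unit} form if $\norm\phi:=\norm\Phi=1$, and then $|\phi|$ is $O(1)$-Lipschitz on $\Sph\times\Sph$. Diagonalizing the terms of an instance gives
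\begin{equation}\label{eq:forms}
H=\sum_\phi w_\phi\,\phi^\dagger\phi,\qquad \sum_\phi w_\phi\le4,
\end{equation}
with unit forms $\phi$. If $\Phi$ is invertible, the zeros of $\phi$ are the pairs $(x,Tx)$ for a M\"obius map $T$. The \emph{composition} $\phi\circ\chi$ of forms with matrices $\Phi$ and $X$ has matrix $\Phi JX$. Thus $(\phi\circ\chi)(x,z)$ is the determinant of the two functionals $\phi(x,\cdot)$ and $\chi(\cdot,z)$.

\begin{lemma}\label{lem:zero}
Let $0<\eta\le1$. If a unit form $\phi$ has no zero $(x',y')$ with $d(x,x'),d(y,y')\le\eta$, then $|\phi(x,y)|\ge\eta^2/2$.
\end{lemma}
\begin{proof}
Write $\phi(x+sx^\perp,y+ty^\perp)=a_0+a_1s+a_2t+a_3st$. This has no zero with $|s|,|t|\le\eta$. Setting $t=0$, $s=0$ and $s=t$ in turn gives $|a_1|,|a_2|\le|a_0|/\eta$ and $|a_3|\le|a_0|/\eta^2$. Hence $1=\norm\phi\le2|a_0|/\eta^2$.
\end{proof}

\subparagraph*{Errors.}
Fix a state $\rho$, with marginals $\rho_i,\rho_{ij}$ and a purification $\psi$. The \emph{error} of a functional $\phi$ on one or two qubits is $\err(\phi)=\norm{\phi\psi}=\Tr(\rho\,\phi^\dagger\phi)^{1/2}$. This is a seminorm, bounded by $\norm\phi$. Part (b) below is a quantitative version of Bravyi's inference rule \cite{Bra06}.

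\begin{lemma}\label{lem:rules}
Let $\phi$ be a unit form on $(i,j)$.
\begin{enumerate}
\item[(a)] For $a\in\Sph$, $\ \err(\phi(a,\cdot))\le\err(\phi)+2(1-\langle a|\rho_i|a\rangle)^{1/2}$.
\item[(b)] If $\chi$ is a unit form on $(j,k)$ and $k\ne i$, then $\err(\phi\circ\chi)\le\err(\phi)+\err(\chi)$.
\item[(c)] Let $\chi,\omega$ be unit forms on $(j,i)$ and $(i,j)$. If $\phi,\chi,\omega$ have error at most $t$, and the second largest eigenvalue of $\rho_{ij}$ is at least $s^2$, then $\err(\phi\circ\chi\circ\omega)=O(t/s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Write $\psi=a\otimes\psi_0+a^\perp\otimes\psi_1$ and $u=\phi(a,\cdot)$. Then $\norm{u\psi_0}\le\err(\phi)+\norm{\psi_1}$ and $\norm{u\psi}\le\norm{u\psi_0}+\norm{\psi_1}$.

(b) All $u,v,y\in\mathbb C^2$ satisfy $(u^TJv)\,y=(u^Ty)Jv-(v^Ty)Ju$. Hence
\[ (\phi\circ\chi)(x,z)\,y=\phi(x,y)\,JXz-\chi(y,z)\,J\Phi^Tx. \]
Both sides are trilinear, so this is an identity of linear maps from the three qubits to $\mathbb C^2$. Apply it to $\psi$.

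(c) Let $\phi,\chi,\omega$ have matrices $A,B^T,C$. Then $A,B,C$ are forms on $(i,j)$ and the composition is $AJB^TJC$. Project $A,B,C$ orthogonally onto the two-dimensional space of forms that vanish on the top two eigenvectors of $\rho_{ij}$. This moves each of them by at most $t/s$ and does not increase norms or errors. It changes the error of the composition by $O(t/s)$. Now one of the three is a combination of the other two with coefficients of modulus at most $1$, so by trilinearity we may assume that two of them are equal. We have $AJA^T=A^TJA=(\det A)J$, and by polarization $AJB^T+BJA^T=\beta J$ with $\beta=O(1)$. Therefore
\[ AJA^TJC=-(\det A)C,\qquad AJB^TJB=-(\det B)A,\qquad AJB^TJA=(\det A)B-\beta A, \]
and each of these has error $O(t)$.
\end{proof}

\section{Where entanglement helps: the induction chain}\label{sec:chain}
We begin with the lower bound on $f$. The instance expresses an unsatisfiable chain of implications, with two nearly equal states as truth values. Buss and Pitassi \cite{BP98} showed that Nullstellensatz refutations of such a chain need logarithmic degree. The state below plays the role of their designs.

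\begin{theorem}\label{thm:chain}
For every $n=2^k$ with $k\ge1$ there is an instance $H$, made of $n+1$ equally weighted projectors on a path of $n$ qubits, with $E_0(H)\le4n^{-2(k-1)}$ and $\Es(H)=\Omega(n^{-13})$. Consequently $f(\epsilon)\ge\exp(-O(\sqrt{\log(1/\epsilon)}))$.
\end{theorem}
\begin{proof}
Take real unit vectors $\alpha,\beta$ with $\norm{\alpha-\beta}=\theta=n^{-2}$, and put $\Delta=d(\alpha,\beta)\ge\theta/2$. The constraints are the functionals $[\cdot,\beta]$ on qubit $1$, $[\cdot,\alpha]$ on qubit $n$, and $\phi(x,y)=[x,\alpha][y,\beta]$ on every pair $(i,i+1)$.

Let $\alpha_j,\beta_j$ be the $2^j$-fold tensor powers of $\alpha,\beta$. Define vectors $\psi_j$ on $2^j$ qubits by $\psi_1=\beta\otimes\alpha$ and
\[ \psi_{j+1}=\psi_j\otimes\alpha_j+\beta_j\otimes\psi_j-\psi_j\otimes\psi_j
=\beta_j\otimes\alpha_j-(\psi_j-\beta_j)\otimes(\psi_j-\alpha_j). \]
By the second expression, $u_j=\max(\norm{\psi_j-\alpha_j},\norm{\psi_j-\beta_j})$ satisfies $u_{j+1}\le2^j\theta+u_j^2$. So $u_j\le2^j\theta\le1/n$ for $j\le k$, and $\norm{\psi_k}\ge1/2$. By the first expression, the first qubit of $\psi_j$ is exactly $\beta$ and the last is exactly $\alpha$. It follows that the middle constraint annihilates all three terms of $\psi_{j+1}$. A constraint $\phi$ in the left half sends $\psi_{j+1}$ to $(\phi\psi_j)\otimes(\alpha_j-\psi_j)$, and one in the right half sends it to $(\beta_j-\psi_j)\otimes(\phi\psi_j)$. Each doubling therefore gains a factor $1/n$, and $\norm{\phi\psi_k}\le n^{-(k-1)}$ for every constraint. This bounds $E_0$.

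Now suppose that in some simple state all constraints have error at most $t=\Delta^3/10$. Let $p_i,q_i$ be the errors of $[\cdot,\alpha]$ and $[\cdot,\beta]$ on qubit $i$. The triangle inequality gives $p_i+q_i\ge\Delta$. We show by induction that $q_i\le\Delta/2$, and that $q_i\le2t/\Delta$ unless $\{i-1,i\}$ is a factor of the state. This holds for $i=1$. If $\{i,i+1\}$ is not a factor, then $p_iq_{i+1}\le t$, so $q_{i+1}\le2t/\Delta\le\Delta/2$. If it is a factor, then $\{i-1,i\}$ is not. Lemma~\ref{lem:rules}(a) with $a=\beta$ gives $\Delta q_{i+1}\le t+2q_i\le5t/\Delta$, so $q_{i+1}\le\Delta/2$. At the end $p_n\ge\Delta/2>t$, a contradiction. Hence $\Es(H)\ge t^2/(n+1)$.

For the bound on $f$, take the least $k$ with $4\cdot2^{-2k(k-1)}\le\epsilon$.
\end{proof}

\section{Quantum 2SAT with noisy clauses}\label{sec:noisy}
\begin{theorem}\label{thm:alg}
There are a constant $c>0$ and a randomized algorithm which, given an instance $H$ and $0<\epsilon\le1/2$, runs in time $\poly(n,m,1/\epsilon)$ and outputs a simple state. If $\Es(H)\le\epsilon$, the expected energy of the output is $O(\epsilon^c)$.
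\end{theorem}

We may assume that $\epsilon$ is below a suitable constant. Most of the work concerns product states, and two-qubit factors are added at the end of the section.

\begin{prop}\label{prop:product}
There is a constant $c'>0$ such that, if some product state has energy at most $\epsilon$, a product state of expected energy $O(\epsilon^{c'})$ can be found in time $\poly(n,m,1/\epsilon)$.
\end{prop}

\subparagraph*{The relaxation.}
We use the basic semidefinite program, with labels $x$ in a $\sqrt\epsilon$-net of $\Sph$. It has a unit vector $v_0$ and vectors $v_{i,x}$ with nonnegative inner products, such that for each $i$ the $v_{i,x}$ are orthogonal and sum to $v_0$. Then $\mu_{ij}(x,y)=\langle v_{i,x},v_{j,y}\rangle$ is a probability distribution with marginals $\mu_i(x)=\norm{v_{i,x}}^2$ and $\mu_j$. The objective is $\sum_\phi w_\phi\int|\phi|^2d\mu_{ij}$, where $\phi$ acts on $(i,j)$. Under the hypothesis of Proposition~\ref{prop:product} we can find a solution of value $O(\epsilon)$.

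A \emph{white noise} on a finite probability space $(\Omega,\mu)$ is a random signed measure $W$ whose masses $W(\omega)\sim N(0,\mu(\omega))$ are independent. For a standard Gaussian vector $g$ put $W_i(x)=\langle g,v_{i,x}\rangle$. Comparing covariances shows that $(W_i,W_j)$ is distributed as the two marginals of a white noise on $\mu_{ij}$. We sample three independent vectors $g$ and one uniform unit vector $u\in\mathbb R^3$. Each qubit is then rounded using only its distribution, its three noises, and $u$.

\subparagraph*{Hyperbolic space.}
Identify $\Sph$ with the unit sphere of $\mathbb R^3$, and give the open unit ball the hyperbolic metric $2|dp|/(1-|p|^2)$. M\"obius maps extend to orientation preserving isometries. Let $B_R$ be the closed hyperbolic ball of radius $R$ about the origin. We identify tangent spaces isometrically with $\mathbb R^3$ by rescaling. For $x\in\Sph$ put
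\[ b_x(p)=\ln\frac{|x-p|^2}{1-|p|^2},\qquad x_p=-\nabla b_x(p)=\frac{(1-|p|^2)(x-p)}{|x-p|^2}-p. \]
Here $b_x$ is the Busemann function, and $x_p$ is the unit vector at $p$ that points to $x$. We use three standard facts.
\begin{itemize}
\item The ray from $p$ with unit direction $v$ ends at $p+(1-|p|^2)(v+p)/|v+p|^2$.
\item Up to parallel transport, $x_p$ is $1$-Lipschitz in $p$ for the hyperbolic metric.
\item Along a unit speed geodesic $p(t)$, the function $f_t(x)=\langle p'(t),x_{p(t)}\rangle$ satisfies $\partial_tf_t=-(1-f_t^2)$.
\end{itemize}

Let $\eta>0$ be small. Set $R=2\ln(1/\eta)$, $\kappa=\eta^{7/4}$, $\lambda_0=\eta^{3/2}$ and $\tau=\eta^{K'}$, where $K'\ge2$ is a constant chosen later.

\medskip\noindent\textbf{Round}$(\mu,W^0,W^1,W^2,u)$
\begin{itemize}
\item Put $\nu=\mu+\eta W^0$ and $F(p)=\int b_x(p)\,d\nu(x)$. Let $p$ minimize $F$ over a fixed hyperbolic $(\tau/4)$-net of $B_R$, which has $\poly(1/\eta)$ points.
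\item Compute $G_a=\int x_p\,dW^a(x)$ for $a=1,2$. Apply Gram--Schmidt and complete the result to a frame $U\in SO(3)$. If $G_1,G_2$ are dependent, take any frame that does not depend on $u$.
\item Output the endpoint of the ray from $p$ with direction $Uu$.
\end{itemize}

Without the noise, the minimizer of $F$ is the conformal barycenter of Douady and Earle \cite{DE86}. It is unstable when $\mu$ is close to two atoms of mass $1/2$. The noise breaks this tie, as it does for the two truth values in \cite{CMM09}. The guarantee for a single clause is as follows.

\begin{lemma}\label{lem:round}
For suitable constants $K',K$ the following holds. If $\phi$ is a unit form on $(i,j)$ and $\int|\phi|^2d\mu_{ij}\le\eta^K$, then the outputs of \textbf{Round} satisfy $\E|\phi(x_i,x_j)|^2=O(\eta^{1/9})$.
\end{lemma}

We first prove three claims about a single finitely supported distribution $\mu$ on $\Sph$, with $\nu$ and $F$ as above. A \emph{test function} is a ratio of polynomials of degree at most $2$ on $\Sph\subset\mathbb R^3$, with positive denominator and values in $[-2,2]$. Constants in this range, the functions $f_t$ and $1-f_t^2$, and sums and differences of two functions $\langle v,x_p\rangle$ with $|v|=1$ are test functions.

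\begin{clm}\label{clm:vc}
With probability $1-O(\eta^{1/9})$, every test function $h$ satisfies
\begin{equation}\label{eq:vc}
\Big|\int h\,d\nu-\int h\,d\mu\Big|\le\frac1{100}\int|h|\,d\mu+4\kappa.
\end{equation}
\end{clm}
\begin{proof}
The sets $A=\{P>0\}$ with $\deg P\le2$ form a class of bounded VC dimension. Their covering numbers in $L^2(\mu)$ at scale $t\le1$ are therefore $(2/t)^{O(1)}$. Dudley's entropy bound (see \cite[Chapter 8]{Ver18} for both facts) gives
\[ \E\sup_{\mu(A)\le s}|W^0(A)|=O\big(\sqrt{s\log(1/\kappa)}\big)\qquad\text{for }s\ge\kappa. \]
By Markov's inequality, $\eta$ times this supremum is at most $s/200$ for all $s=\kappa,2\kappa,4\kappa,\dots$, except with probability $O(\eta\sqrt{\log(1/\kappa)/\kappa})=O(\eta^{1/9})$. In that case $|\nu(A)-\mu(A)|\le\mu(A)/100+\kappa$ for all $A$. Integrate this over the sets $\{h>t\}$ and $\{h<-t\}$ for $0\le t\le2$.
\end{proof}

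Put $\lambda(p)=\min_{|v|=1}\int(1-\langle v,x_p\rangle^2)\,d\mu$. Along a unit speed geodesic, $g(t)=F(p(t))$ has derivative $-\int f_t\,d\nu$. So \eqref{eq:vc} implies that $\nu(\Sph)>0$, that $F$ is $2$-Lipschitz, and that
\begin{equation}\label{eq:convex}
g''(t)\ge0.99\,\lambda(p(t))-4\kappa,\qquad g'(t)-g'(s)\ge0.99\int_s^t\lambda(p(r))\,dr-4\kappa\quad(s<t).
\end{equation}
The second inequality comes from the test function $f_s-f_t\ge0$, so its error term does not grow with $t-s$. Let $F^*$ be the minimum of $F$ on $B_R$.

\begin{clm}\label{clm:flat}
With probability $1-O(\eta^{1/9})$, \eqref{eq:vc} holds and every $p\in B_{R-1}$ with $\lambda(p)\le\lambda_0$ has $F(p)\ge F^*+\lambda_0$.
\end{clm}
\begin{proof}
Assume \eqref{eq:vc}. For each such $p$ fix a vector $v^p$ attaining $\lambda(p)$, and put $f^p(x)=\langle v^p,x_p\rangle$. On the geodesic through $p$ with direction $v^p$ we have $|f_t-f_0|\le e^2(1-f_0^2)$ for $|t|\le1$, so $|g'(t)-g'(0)|\le9\lambda_0$. It is therefore enough to show that $|\int f^pd\nu|\ge10\lambda_0$, since $F$ then drops by $\lambda_0$ within distance $1$ of $p$. If $|\int f^pd\mu|>1/10$, this follows from \eqref{eq:vc}. Call the remaining points \emph{balanced}. They do not depend on the noise.

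For balanced $p$, the set $\{|f^p|<0.99\}$ has $\mu$-mass $O(\lambda_0)$, so each of the caps $\{f^p\ge0.99\}$ and $\{f^p\le-0.99\}$ has mass at least $1/3$. A geodesic joining the two caps passes within distance $1$ of $p$. Let $P$ be a maximal $(1/10)$-separated set of balanced points. Two independent samples from $\mu$ span a geodesic passing within distance $1$ of a given $p\in P$ with probability at least $1/9$. Any one geodesic passes that close to only $O(R)$ points of $P$. Hence $|P|=O(R)$.

Let $p$ be balanced and let $q\in P$ be within distance $1/10$. If $|f^p(x)|,|f^q(x)|\ge0.99$, then after parallel transport the unit vectors $\operatorname{sgn}(f^p(x))v^p$ and $\operatorname{sgn}(f^q(x))v^q$ are within $0.4$ of each other. So the product $\sigma$ of the two signs does not depend on $x$. Since $1-|f|\le1-f^2$, we get $\int|f^p-\sigma f^q|\,d\mu=O(\lambda_0)$, and \eqref{eq:vc} gives $\int f^pd\nu=\sigma\int f^qd\nu+O(\lambda_0)$. Each $\int f^qd\nu$ is Gaussian with variance at least $\eta^2/2$. The probability that one of these $|P|$ numbers is $O(\lambda_0)$ is $O(R\lambda_0/\eta)=O(\eta^{1/9})$.
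\end{proof}

A \emph{center} of $\nu$ is a critical point of $F$, or a point $q\in\Sph$ with $\nu(\{q\})>\nu(\Sph)/2$. A M\"obius map $T$ sends centers of $\nu$ to centers of $T_*\nu$. When $\nu(\Sph)>0$ a center exists almost surely. Indeed, no atom has mass exactly $\nu(\Sph)/2$. If all have less, then $F(p)=-\nu(\Sph)\ln(1-|p|^2)+2\int\ln|x-p|\,d\nu$ tends to $+\infty$ at the boundary, because $p$ is close to at most one atom and $|x-p|\ge1-|p|$.

\begin{clm}\label{clm:center}
Assume the event of Claim~\ref{clm:flat}. Let $p\in B_R$ have $F(p)\le F^*+\tau$, and let $q$ be any center. Then either
\begin{enumerate}
\item[(i)] the geodesic from $p$ to $q$ avoids $B_{R-2}$, or
\item[(ii)] $q\in B_R$, $\lambda(q)>\lambda_0$, and the hyperbolic distance from $p$ to $q$ is at most $2\sqrt{\tau/\lambda_0}$.
\end{enumerate}
\end{clm}
\begin{proof}
Let the geodesic have length $\ell\le\infty$. If $\ell<\infty$ then $g'(\ell)=0$, and otherwise $g'(t)\to\nu(\Sph)-2\nu(\{q\})<0$. So \eqref{eq:convex} gives $g'(t)\le4\kappa-0.99\int_t^\ell\lambda$. Every point of the geodesic in $B_R$ therefore has $F\le F^*+\tau+8R\kappa<F^*+\lambda_0/10$. By Claim~\ref{clm:flat}, $\lambda>\lambda_0$ on its intersection with $B_{R-1}$.

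This intersection contains no segment of length $1$. Otherwise $g'\le-\lambda_0/4$ on the first half of that segment, and $F$ would fall below $F^*$. So if the geodesic meets $B_{R-2}$, it lies entirely in $B_{R-1}$. Then $g''\ge\lambda_0/2$ along it, and $\tau\ge g(0)-g(\ell)\ge\lambda_0\ell^2/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
After a perturbation of size $\eta^K$ we may assume that $\phi$ is invertible, with zeros $(y,Ty)$. Let $X,X'$ be the two coordinates on the probability space $\mu_{ij}$, and realize the noises on this space. By Lemma~\ref{lem:zero} there is a function $Y$ on it with $d(X,Y)^2,\,d(X',TY)^2\le2|\phi(X,X')|$. Both squared distances have mean $O(\eta^{K/2})$.

Push $\mu_{ij}$ and the noises forward by $Y$, and choose a center $q$ as a function of $W^0$. If $q\in\Sph$, put $y=q$. Otherwise let $y$ be the result of the last two steps of \textbf{Round} on these data, with $q$ in place of $p$. Since $T$ is an orientation preserving isometry, the same construction for $TY$, with the center $Tq$ and the transported frame, yields $Ty$. As $\phi(y,Ty)=0$, it suffices to show that $d(x_i,y)=O(\eta)$ with probability $1-O(\eta^{1/9})$, however the center was chosen. The same argument then applies to $x_j$ and $Ty$.

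Let $F_X,F_Y$ be the functions $F$ for $X$ and $Y$. For $p\in B_R$ we have $1-|p|\ge\eta^2$. So $b_x(p)$, $x_p$ and the endpoint of a ray are Lipschitz in all their arguments with constant $\eta^{-O(1)}$, where the exponent does not depend on $K,K'$. At each net point, $F_X-F_Y$ has second moment $\eta^{K/2-O(1)}$. If $K$ is large compared to $K'$, then with probability $1-\eta$ we have $|F_X-F_Y|\le\tau/4$ on the whole net. Assume this, and assume the event of Claim~\ref{clm:flat} for $Y$. The point $p$ chosen for qubit $i$ then has $F_Y(p)\le F_Y^*+\tau$, so Claim~\ref{clm:center} applies. So far we have only used $W^0$.

In case (i), the quantities $1-|p|$, $1-|q|$ and $|p-q|$ are $O(e^{-R})=O(\eta^2)$. The direction $v=Uu$ is uniform, so $|v+p|\ge\eta$ with probability $1-O(\eta^2)$. Then $x_i$ is at Euclidean distance $(1-|p|^2)/|v+p|=O(\eta)$ from $p$. In the same way $y$ is within $O(\eta)$ of $q$.

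In case (ii), the vectors $G_1,G_2$ for $(Y,q)$ are independent centered Gaussians. Their covariance has trace $1$, and its restriction to any plane has trace at least $\lambda_0$. With probability $1-O(\eta)$, both have length between $\eta$ and $1/\eta$, and the component of $G_2$ orthogonal to $G_1$ has length at least $\eta\sqrt{\lambda_0}$. Near such a pair, Gram--Schmidt is $\eta^{-O(1)}$-Lipschitz. The vectors for $(X,p)$ differ from these in mean square by
\[ \int|X_p-Y_q|^2\,d\mu_{ij}\le\eta^{-O(1)}(\eta^{K/2}+\tau). \]
For large $K'$ and $K$, Markov's inequality gives $d(x_i,y)\le\eta$ with probability $1-O(\eta)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:product}]
By Lemma~\ref{lem:round}, every form in \eqref{eq:forms} has $\E|\phi(x_i,x_j)|^2\le O(\eta^{1/9})+\eta^{-K}\int|\phi|^2d\mu_{ij}$. The expected energy is thus $O(\eta^{1/9}+\eta^{-K}\epsilon)$. Take $\eta=\epsilon^{1/(K+1)}$.
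\end{proof}

\subparagraph*{Dealing with entangled pairs.}
It remains to decide which pairs of qubits should be entangled.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $H_{ij}$ be the weighted sum of the terms on $\{i,j\}$, and let $w_i$ be the total weight of the terms on $i$, so that $\sum_iw_i\le2$. Put $s=\epsilon^{1/3}$. Let $\sigma$ be a simple state of energy at most $\epsilon$, and let $M$ be the matching formed by its two-qubit factors whose marginals are at least $s\I$. For a qubit $k$ outside $M$, let $a_k$ be the top eigenvector of $\sigma_k$.

Consider any tensor product $\alpha$ of one-qubit density matrices that equals $a_k$ outside $M$. If $\{i,j\}$ is not a factor of $\sigma$, then $\alpha_{ij}\le s^{-2}\sigma_{ij}$. A two-qubit factor outside $M$ is, up to phase, within $O(\sqrt s)$ of the vector $a_i\otimes a_j$. Therefore
\begin{equation}\label{eq:offM}
\sum_{\{i,j\}\notin M}\Tr(H_{ij}\alpha)=O(s).
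\end{equation}

The algorithm computes the least energy $c_{ij}$ of $H_{ij}$ over products of points of a $\sqrt s$-net. Call $\{i,j\}$ \emph{critical} if $c_{ij}>\sqrt s\,(w_i+w_j)$. Call a qubit \emph{spoiled} if it lies in a critical pair outside $M$. By \eqref{eq:offM} we have $\sum_{\{i,j\}\notin M}c_{ij}=O(s)$, so the spoiled qubits have total weight $O(\sqrt s)$.

Take a maximal matching $M'$ of critical pairs. Form $H'$ by deleting the terms on the pairs of $M'$, and substituting $\I/2$ for the qubits of $M'$ in the other terms. We claim that $H'$ has a product state of energy $O(\sqrt s)$. Use $a_k$ outside $M$, and use the net minimizers on the pairs of $M$. The terms outside $M$ are bounded by \eqref{eq:offM}. A pair of $M\setminus M'$ either meets a pair of $M'$, and then contains a spoiled qubit, or is not critical. Both kinds cost $O(\sqrt s)$ in total.

Apply Proposition~\ref{prop:product} to $H'$, and put a ground state of $H_{ij}$ on each pair of $M'$. The pairs of $M'\cap M$ cost at most $\epsilon$, and those of $M'\setminus M$ consist of spoiled qubits. Every other term costs at most four times what it does in $H'$. The expected energy is $O(\epsilon^{c'/6}+\epsilon^{1/6})$.
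\end{proof}

\begin{corollary}\label{cor:noisy}
Suppose that the weights of $H$ are known, and that each term is given to within $0<\zeta\le1/4$ in operator norm. If $E_0(H)=0$, a simple state of expected energy $O(\zeta^c)$ for $H$ can be found in time $\poly(n,m,1/\zeta)$. In particular, $\QSAT$ with $m$ projectors and promise gap $b\le m$ can be solved in randomized time $\poly(n,m/b,m)$ from projectors given to precision $(b/2m)^{C_0}$, where $C_0$ is an absolute constant.
\end{corollary}
\begin{proof}
Take the Hermitian parts of the given terms and clip their eigenvalues to $[0,1]$. This gives an instance $H'$ within $2\zeta$ of $H$ in operator norm. If $E_0(H)=0$, then $\Es(H)=0$, by \cite{CCD11,ASSZ18} or by Theorem~\ref{thm:structure} below. So $\Es(H')\le2\zeta$ and Theorem~\ref{thm:alg} applies. For the decision problem, use weights $1/m$ and accept if the output has energy below $b/2m$ for $H'$.
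\end{proof}

\section{Almost satisfiable Quantum 2SAT}\label{sec:robust}
We now allow the low energy state to be arbitrary.

\begin{theorem}\label{thm:structure}
There is a constant $C$ such that, for every instance $H$ and every $0<\delta\le1/2$,
\[ E_0(H)\le\delta^{C\log(1/\delta)}\quad\Longrightarrow\quad\Es(H)\le\delta. \]
\end{theorem}

Together with Theorem~\ref{thm:chain}, this gives $f(\epsilon)=\exp(-\Theta(\sqrt{\log(1/\epsilon)}))$. Applying it with a suitable constant power of $\delta$, and then running Theorem~\ref{thm:alg}, gives the robust algorithm.

\begin{corollary}\label{cor:robust}
There is a constant $C$ such that, given $0<\delta\le1/2$ and an instance with $E_0(H)\le\delta^{C\log(1/\delta)}$, a simple state of energy at most $\delta$ can be found with probability at least $2/3$ in time $\poly(n,m,1/\delta)$.
\end{corollary}

For Theorem~\ref{thm:structure} it suffices to prove $\Es(H)=O(\delta)$ for all sufficiently small $\delta$, since $\delta$ can be replaced by a constant power of itself. The proof proceeds by:
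\begin{enumerate}
\item[(1)] measuring a few qubits, so that each remaining qubit is correlated with few others;
\item[(2)] fixing the qubits and pairs of qubits that are then nearly pure;
\item[(3)] approximately solving a classical $\SAT$ instance whose literals are balls in the Bloch sphere;
\item[(4)] turning the resulting truth assignment into one-qubit states.
\end{enumerate}

\subparagraph*{Step 1: Removing correlations.}
The next lemma is a version of the conditioning arguments of \cite{RT12,BH16}. Pick $t$ uniformly in $[0,\delta]$, and put each qubit in a set $U$ independently with probability $t$. Measure each qubit of $U$ with a fixed informationally complete POVM $\{M_y\}$. Let $\rho^U$ be the state of the other qubits, conditioned on the outcomes.

\begin{lemma}\label{lem:condition}
For every initial state and every qubit $i$,
\[ \E\Big[\mathbf 1_{i\notin U}\sum_{j\notin U,\,j\ne i}\norm{\rho^U_{ij}-\rho^U_i\otimes\rho^U_j}^2\Big]=O(1/\delta). \]
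\end{lemma}
\begin{proof}
For a set $V\not\ni i$, let $P(V)\in[0,1]$ be the expectation of $\norm{\rho_i^V}^2$ over the outcomes. Suppose that in a state $\rho$ we measure one more qubit $j$, getting $y$ with probability $p_y$ and leaving $i$ in the state $\rho_i^y$. The expected increase of $\norm{\rho_i}^2$ is
\[ \sum_yp_y\norm{\rho_i^y-\rho_i}^2\ge\sum_y\big\|\Tr_j\big[(\I\otimes M_y)(\rho_{ij}-\rho_i\otimes\rho_j)\big]\big\|^2=\Omega\big(\norm{\rho_{ij}-\rho_i\otimes\rho_j}^2\big), \]
by $p_y\ge p_y^2$ and informational completeness. For fixed $t$ let $V=U\setminus\{i\}$. Then $\frac{d}{dt}\E P(V)=\sum_{j\ne i}\E[P(V\cup\{j\})-P(V\setminus\{j\})]$. By the display, this is at least a constant times the expectation in the lemma for that $t$. Its integral over $[0,\delta]$ is at most $1$.
\end{proof}

Steps 2 to 4 prove the following statement, in which weights no longer appear.

\begin{prop}\label{prop:core}
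There is $\epsilon_0=\delta^{O(\log(1/\delta))}$ with the following property. Let $\rho$ be a state with $\sum_{j\ne i}\norm{\rho_{ij}-\rho_i\otimes\rho_j}^2\le\delta^{-2}$ for all $i$. Then there is a random simple state in which $\phi^\dagger\phi$ has expected energy $O(\delta)$ for every unit form $\phi$ with $\err(\phi)\le\epsilon_0$.
\end{prop}

\subparagraph*{Step 2: Frozen qubits and couples.}
Set
\[ r=\delta^4,\qquad\eta=r/100,\qquad\gamma=\eta^5,\qquad N=\lceil4\delta^{-2}\gamma^{-4}\rceil. \]
A qubit $i$ is \emph{frozen} if the smaller eigenvalue of $\rho_i$ is at most $\gamma$, and \emph{mixed} otherwise. A frozen qubit is assigned the top eigenvector $a_i$ of $\rho_i$. If $i$ is frozen and $\phi$ is a unit form on $(i,j)$ with $\err(\phi)\le\gamma$, then Lemma~\ref{lem:rules}(a) gives
\begin{equation}\label{eq:frozen}
\err(\phi(a_i,\cdot))=O(\sqrt\gamma),\qquad\text{and}\qquad|\phi(a_i,a_j)|=O(\sqrt\gamma)\ \text{ if $j$ is also frozen}.
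\end{equation}
This takes care of the forms on two frozen qubits.

Two mixed qubits are \emph{partners} if they carry a unit form of error at most $\gamma/2$. Since $\rho_i\otimes\rho_j\ge\gamma^2\I$, partners satisfy $\norm{\rho_{ij}-\rho_i\otimes\rho_j}\ge\gamma^2/2$. Hence \emph{a mixed qubit has at most $N$ partners}. This is our only use of the hypothesis on correlations.

Two mixed qubits $i,j$ form a \emph{couple} if the second largest eigenvalue of $\rho_{ij}$ is at most $\gamma^6$. In that case, for any third qubit $k$, the state $\rho_{ijk}$ is within $O(\gamma^3)$ of a product of a pure state on $ij$ and a state on $k$. So $\norm{\rho_{ik}-\rho_i\otimes\rho_k}=O(\gamma^3)$. If $k$ is mixed, then $\rho_{ik}\ge(\gamma^2/2)\I$, so $i$ and $k$ are neither partners nor a couple. In particular, couples are disjoint.

We assign to each couple the top eigenvector of $\rho_{ij}$, whose density matrix is at most $2\rho_{ij}$. A unit form of error at most $\epsilon_0$ that involves $i$ acts either on the couple itself, or on $i$ and a frozen qubit $k$. In the second case the assigned state is at most $4\rho_i\otimes\rho_k$. In both cases the energy is $O(\epsilon_0^2+\gamma^3)$. From now on we ignore the couples, and call the other mixed qubits \emph{free}.

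\subparagraph*{Step 3: A classical 2SAT instance.}
Fix an $\eta$-net of $\Sph$ with $O(\eta^{-2})$ points. A \emph{basic ball} is a closed ball centered in the net whose radius is a positive multiple of $\eta$ and at most $1/2$. A \emph{literal} is a pair $l=(i,A)$, where $i$ is frozen or free and $A$ is a basic ball or the complement of one. Its negation is $\bar l=(i,A^c)$. Each qubit has $Q=O(\eta^{-3})$ literals. Let $A^+$ be the union of the closed balls of radius $\eta$ about the points of $A$.

There is a \emph{$t$-arc} $(i,A)\to(j,B)$ if $i\ne j$ and some unit form on $(i,j)$ of error at most $t$ has no zero on $A^+\times(B^c)^+$. Transposing the form gives the contrapositive arc $(j,B^c)\to(i,A^c)$. A \emph{$t$-chain} is a walk along $t$-arcs whose interior literals all lie on free qubits.

Suppose that $\phi$ and $\chi$ witness arcs $(i,A)\to(j,B)\to(k,C)$. Every $y$ lies in $B$ or in $B^c$. So for $x\in A^+$ and $z\in(C^c)^+$, the functionals $\phi(x,\cdot)$ and $\chi(\cdot,z)$ have no common zero, which means that $(\phi\circ\chi)(x,z)\ne0$. (This is akin to the contraction used in Lee--Yang theorems \cite{Rue71}.) Moreover, by Lemma~\ref{lem:zero},
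\begin{equation}\label{eq:resolve}
\max(|\phi(x,y)|,|\chi(y,z)|)\ge\eta^2/2\qquad\text{for all }x\in A,\ z\in C^c,\ y\in\Sph.
\end{equation}
For such $x,z$, the matrix formed by the two functionals has both singular values at least $\eta^2/2$. Hence $\norm{\phi\circ\chi}\ge\eta^4/4$.

Set $\Lambda=\lceil2Q((N+1)Q+1)^2/\delta\rceil$, which is $\poly(1/\delta)$.

\begin{clm}\label{clm:short}
There is $\epsilon_1=\delta^{O(\log(1/\delta))}$, at most $\gamma^4$, such that every $\epsilon_1$-chain of length between $1$ and $16\Lambda$ can be replaced by a $\gamma^4$-chain with the same ends. The new chain has length $1$ if the ends lie on different qubits, and length $2$ otherwise.
\end{clm}
\begin{proof}
By Lemma~\ref{lem:rules}(b) and the discussion above, two consecutive $t$-arcs on three distinct qubits can be replaced by one $O(t/\eta^4)$-arc. Among three consecutive arcs, either two can be merged in this way, or the qubits alternate as $i,j,i,j$. In the second case both qubits are interior, so they are free and do not form a couple. The composition of the three forms then has no zero on the required set, has norm $\Omega(\eta^8)$, and has error $O(t/\gamma^3)$ by Lemma~\ref{lem:rules}(c). It witnesses a single arc.

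Doing this on disjoint triples shortens a chain of length $\ell$ to length at most $\ell-\lfloor\ell/3\rfloor$, and multiplies $t$ by $\poly(1/\delta)$. After $O(\log\Lambda)=O(\log(1/\delta))$ rounds the length is at most $2$. If it is $2$ and the end qubits differ, merge once more.
\end{proof}

From now on, arcs and chains are $\epsilon_1$-arcs and $\epsilon_1$-chains. A literal $l$ on a free qubit is \emph{safe} if there is no chain of length at most $8\Lambda$ from $l$ to $\bar l$.

\begin{clm}\label{clm:safe}
For every literal $l$ on a free qubit $i$, at least one of $l,\bar l$ is safe.
\end{clm}
\begin{proof}
Suppose that neither is. The chain from $l$ to $\bar l$ begins with an arc to a literal $l'$ on a free qubit $k\ne i$. The contrapositive of the rest of this chain leads from $l$ to $\bar l'$. Prefixing the chain from $\bar l$ to $l$, we get chains of length at most $16\Lambda$ from each of $l,\bar l$ to each of $l',\bar l'$. By Claim~\ref{clm:short} and Lemma~\ref{lem:zero}, for every $(x,y)$ there is a unit form $\phi$ on $(i,k)$ with $\err(\phi)\le\gamma^4$ and $|\phi(x,y)|\ge\eta^2/2$.

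The span of the top two eigenvectors of $\rho_{ik}$ contains a unit product vector $x\otimes y$, because the determinant has a nontrivial zero on every two-dimensional space of matrices. As $i,k$ are not a couple, every form satisfies $\err(\phi)\ge\gamma^3|\phi(x,y)|$. So $\eta^2/2\le\gamma$, which is false.
\end{proof}

On a frozen qubit $i$, declare $(i,A)$ \emph{true} if $a_i\in A$. All these true literals together form a single \emph{source} $*$, and each safe literal is a source of its own. For a literal $l$ on a free qubit, let $\dist(s,l)\in[0,\infty]$ be the length of a shortest chain from the source $s$ to $l$.

\begin{clm}\label{clm:sources}
Let $l$ be a literal on a free qubit. At most $(N+1)Q+1$ sources are within distance $4\Lambda$ of $l$, and none of them is also within distance $4\Lambda$ of $\bar l$.
\end{clm}
\begin{proof}
By Claim~\ref{clm:short}, a safe literal within this distance lies on the qubit of $l$ or on one of its partners. This gives the count. A safe literal that reached both $l$ and $\bar l$ would reach its own negation in at most $8\Lambda$ steps, which is impossible.

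If $*$ reaches both, we get a chain of length at most $8\Lambda$ from $(i,A)$ through $l$ to $(j,B^c)$, where $i,j$ are frozen, $a_i\in A$ and $a_j\in B$. Apply Claim~\ref{clm:short}. If $i\ne j$, the resulting form has $|\phi(a_i,a_j)|\ge\eta^2/2$. If $i=j$, we get two arcs, and \eqref{eq:resolve} gives $\err(\phi(a_i,\cdot))^2+\err(\chi(\cdot,a_i))^2\ge\eta^4/4$. Both conclusions contradict \eqref{eq:frozen}, since $\gamma=\eta^5$.
\end{proof}

We let the sources compete using random shifts, as in low diameter decompositions \cite{MPX13}. Choose independent $\xi_s$, uniform in $[0,\Lambda]$ for safe literals and uniform in $[2\Lambda,3\Lambda]$ for $*$. The \emph{score} of a literal on a free qubit is
\[ \score(l)=\max_s\,(\xi_s-\dist(s,l)). \]
By Claim~\ref{clm:safe}, $\max(\score(l),\score(\bar l))\ge0$. A free qubit is \emph{decided} if $|\score(l)-\score(\bar l)|>1$ for all its literals. On a decided qubit, declare \emph{true} the one of $l,\bar l$ that has the larger score.

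\begin{lemma}\label{lem:truth}
Each free qubit is decided with probability at least $1-\delta$. Moreover, let $i\ne j$, where $j$ is decided and $i$ is decided or frozen, and let $(i,A)$ and $(j,B)$ be true. Then every unit form on $(i,j)$ of error at most $\epsilon_1$ has a zero on $A^+\times B^+$.
\end{lemma}
\begin{proof}
If $|\score(l)-\score(\bar l)|\le1$, then both scores are at least $-1$. They are attained by sources $s,s'$ within distance $4\Lambda$, which are distinct by Claim~\ref{clm:sources}. For fixed $l,s,s'$, this confines $\xi_s-\xi_{s'}$ to a fixed interval of length $2$, an event of probability at most $2/\Lambda$. A union bound and the choice of $\Lambda$ prove the first statement.

For the second, put $l=(i,A)$ and $l'=(j,B)$. A form with no such zero gives arcs $l\to\bar l'$ and $l'\to\bar l$. If $i$ is decided, we get the contradiction
\[ \score(l)>\score(\bar l)+1\ge\score(l')>\score(\bar l')+1\ge\score(l). \]
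If $i$ is frozen, then $\dist(*,\bar l')=1$, so $\score(\bar l')\ge2\Lambda-1$. By Claim~\ref{clm:sources}, $\dist(*,l')>4\Lambda$, so $\score(l')\le\Lambda$. Then $l'$ is not true.
\end{proof}

\subparagraph*{Step 4: From literals to states.}
Undecided free qubits get arbitrary states. This adds at most $2\delta$ to the expected energy of any form. Fix the shifts. For a frozen or decided qubit $i$, let $D_i$ be a true basic ball of least radius $r_i$. If no basic ball is true, put $D_i=\Sph$ and $r_i=1$. Call $i$ \emph{pinned} if $r_i\le r$, and \emph{loose} otherwise.

Frozen qubits are pinned and have been assigned $x_i=a_i\in D_i$. Every other pinned qubit gets any $x_i\in D_i$. By \eqref{eq:frozen} and Lemma~\ref{lem:truth}, a unit form of error at most $\epsilon_1$ on two pinned qubits has $|\phi(x_i,x_j)|=O(r)$. The truth assignment does not locate the loose qubits, but it makes the constraints among them rigid.

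\begin{clm}\label{clm:loose}
A unit form of error at most $\epsilon_1$ on two loose qubits has smaller singular value at least $r^2/6$.
\end{clm}
\begin{proof}
Let $s$ be that singular value. By the singular value decomposition, there are $x_0,y_0$ such that $|\phi(x,y)|\ge d(x,x_0)d(y,y_0)/\sqrt2-s$ for all $x,y$. Take basic balls $A,B$ of radius $r$ centered within $\eta$ of $x_0,y_0$. Their complements are true, so $\phi$ has a zero on $(A^c)^+\times(B^c)^+$. At that zero both distances are at least $r-2\eta\ge r/2$.
\end{proof}

Put
\[ \epsilon'=\delta r^4\epsilon_1,\qquad\epsilon_0=\epsilon'\,(r^2/12)^{\lceil\log_2(N+1)\rceil}=\delta^{O(\log(1/\delta))}. \]
Let $\Gamma$ be the graph on the loose qubits in which two qubits are adjacent if they carry a unit form of error at most $\epsilon_0$. Take unit forms of error at most $t\le\epsilon_1$ on $(i,j)$ and $(j,k)$, where $i,j,k$ are distinct and $i,j$ are loose. By Claim~\ref{clm:loose} their composition has norm at least $r^2/6$, so by Lemma~\ref{lem:rules}(b) its normalization has error at most $12t/r^2$. By repeated halving, the ends of a simple path of length at most $N+1$ in $\Gamma$ carry a unit form of error at most $\epsilon'$, and so they are partners. In a component with more than $N+1$ vertices, a vertex would have $N+1$ others within this distance. So every component has at most $N+1$ vertices.

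In each component choose a root $o$. For each other vertex $i$, choose a unit form $\phi_i$ on $(o,i)$ of error at most $\epsilon'$, and let $T_i$ be its M\"obius map. Let $T_o$ be the identity. \emph{Choose $x$ uniformly in $D_o$, and assign $x_i=T_ix$ throughout the component.}

\begin{lemma}\label{lem:finish}
Let $\chi$ be a unit form on $(i,j)$ of error at most $\epsilon_0$, where $i$ is loose and $j$ is loose or pinned. Then $|\chi(x_i,x_j)|=O(\delta)$ with probability $1-O(\delta^2)$.
\end{lemma}
\begin{proof}
Let $o$ be the root of the component of $i$. Exchanging $i$ and $j$ if necessary, we may assume that $j\ne o$. Let $\omega$ be the normalization of $\phi_i\circ\chi$, or $\omega=\chi$ if $i=o$. It is a unit form on $(o,j)$ of error at most $12\epsilon'/r^2\le\epsilon_1$. We have $|(\phi_i\circ\chi)(x,y)|=\norm{\phi_i(x,\cdot)}\,|\chi(T_ix,y)|$. So $\omega(x,y)$ vanishes exactly when $\chi(T_ix,y)$ does, and
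\begin{equation}\label{eq:omega}
|\chi(T_ix,y)|\le(6/r^2)\,|\omega(x,y)|.
\end{equation}

Suppose first that $j$ is loose, so that it lies in the same component. Let $\Phi_j,\Omega$ be the matrices of $\phi_j,\omega$, and let $\zeta$ be an eigenvalue of $\Phi_j^{-1}\Omega$. Then $|\zeta|\le6/r^2$, and $\omega-\zeta\phi_j$ is a singular form of error at most $18\epsilon'/r^2$. By Claim~\ref{clm:loose}, it is zero or its normalization has error greater than $\epsilon_1$. So its norm is at most $18\epsilon'/(r^2\epsilon_1)=18\delta r^2$. Since $\phi_j(x,x_j)=0$, \eqref{eq:omega} gives $|\chi(x_i,x_j)|=O(\delta)$ for every $x$.

Suppose now that $j$ is pinned. We may assume that $\norm{\chi(\cdot,x_j)}>\delta$. Each $y\in D_j^+$ is within $3r$ of $x_j$. So $\chi(\cdot,y)$ has a unique zero $z(y)$, which is continuous in $y$ and lies within $O(r/\delta)$ of $z(x_j)$. The set
\[ Z=\{T_i^{-1}z(y):y\in D_j^+\} \]
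is connected. By Lemma~\ref{lem:truth} applied to $\omega$, it meets $A^+$ for every true literal $(o,A)$. In particular it contains a point $z\in D_o^+$.

Take a basic ball $A$ centered within $\eta$ of $z$, with radius in $(r_o/2-\eta,\,r_o/2]$. By the minimality of $r_o$ its complement is true. So $Z$ has a point at distance at least $r_o/2-3\eta\ge r_o/4$ from $z$. By connectedness there is $z'\in Z$ with $d(z,z')=r_o/4$.

Call $x\in D_o$ \emph{bad} if $d(T_ix,z(x_j))>\delta$. If $x,x'$ are bad, the cross ratio \eqref{eq:cross} of the images of $x,x',z,z'$ under $T_i$ is $O(r/\delta^3)=O(\delta)$. The same then holds for the four points themselves. As $d(x,z)$ and $d(x',z')$ are $O(r_o)$, we get $d(x,x')=O(\delta r_o)$. So the bad points fill an $O(\delta^2)$ fraction of $D_o$. If $x$ is not bad, then $|\chi(x_i,x_j)|\le d(x_i,z(x_j))\le\delta$.
\end{proof}

Every unit form of error at most $\epsilon_0$ has now been accounted for, and Proposition~\ref{prop:core} is proved.

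\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Suppose that $E_0(H)\le\delta\epsilon_0^2$, and apply the measurement of Step~1 to a ground state. Discard the measured qubits, and those whose sum in Lemma~\ref{lem:condition} exceeds $\delta^{-2}$. Each qubit is discarded with probability $O(\delta)$. Measuring other qubits preserves the squared error of a form on average. So the forms of \eqref{eq:forms} that act on unmeasured qubits and end up with error above $\epsilon_0$ have expected weight at most $\delta$. Fix an outcome in which these forms, together with the forms touching discarded qubits, have weight $O(\delta)$. Apply Proposition~\ref{prop:core} to the state of the remaining qubits, and give the discarded ones arbitrary pure states. The result is a random simple state of expected energy $O(\delta)$.
\end{proof}

\section{Hidden Quantum 2SAT}\label{sec:hidden}
We return to the model of \cite{ABG16}. The hidden instance is a sum of $m$ two-qubit projectors, promised to have ground energy $0$ or more than $2m\epsilon^2$. The oracle accepts a proposed state of total energy at most $m\epsilon^2$. Otherwise it returns the index of a projector of largest energy. The instance has \emph{no repetitions} if different projectors act on different pairs. It is \emph{star-like} if one of its interacting pairs meets all the others.

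Theorem~6 of \cite{ABG16} states that, for an instance that has no repetitions and is not star-like, every projector can be learnt to precision $\zeta$ in time $O(n^4+n^2\log(1/\zeta))$. Combining it with Corollary~\ref{cor:noisy} takes us from learning to solving.

\begin{corollary}
Let $0<\epsilon\le1/2$. A hidden $\QSAT$ instance that has no repetitions and is not star-like can be solved in randomized time $\poly(n,1/\epsilon)$, with $O(n^4+n^2\log(1/\epsilon))$ trials, while learning its projectors only to precision $\epsilon^{C_1}$ for an absolute constant $C_1$.
\end{corollary}
\begin{proof}
Learn the projectors to precision $\zeta=\epsilon^{C_1}$, stopping if a trial is accepted. Apply Corollary~\ref{cor:noisy} with weights $1/m$ and propose the output. If the instance is satisfiable and $C_1$ is large enough, the expected total energy is $O(m\zeta^c)\le m\epsilon^2/3$. The oracle then accepts with probability at least $2/3$. In the other case it never accepts.
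\end{proof}

We leave three questions open. The first is the best exponent $c$ in Theorem~\ref{thm:alg}, which we have not tried to optimize. The second is the case of star-like or repeated hidden instances, which the learning algorithm does not cover. The third concerns the decision problem. Theorem~\ref{thm:chain} limits simple states and is not a hardness result. It remains possible that an algorithm using more entangled witnesses distinguishes $E_0\le\delta^{C}$ from $E_0\ge\delta$ in polynomial time, for some constant $C$.

\end{document}
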